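# The Capacity Region of a Multipartite Quantum Switch up to a Polylogarithmic Factor in Coherence Time or Multiplexing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a quantum switch with $K$ links that serves an arbitrary collection of request types, each needing Bell pairs from at most $k$ links. Pairs are generated independently, memory size is unrestricted, and a pair is discarded after $\tau$ slots. We give one explicit linear inequality for each set of links, which every stabilizable rate vector must satisfy, and we prove an approximate converse. A Max-Weight policy stabilizes $1-\varepsilon$ times any vector satisfying the inequalities once the coherence time is multiplied by $\Gamma=O(\varepsilon^{-3}\log(2k)\log^2(K/\varepsilon))$. Alternatively, $\Gamma$ parallel modes per link give these rates per mode with no extra coherence time. The factor $\Gamma$ does not depend on $\tau$, on the success probabilities, or on the number of request types. A factor of order $\log k$ is unavoidable. It follows that a closed formula gives, within a factor $O(\Gamma)$, the coherence time needed by any traffic that loads each link to at most $1-\varepsilon$. The proof rests on a packing version of the fractional Kahn–Kalai theorem.

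## I. INTRODUCTION

A quantum switch merges Bell pairs generated on its links into entangled states for groups of users. A request can be served only when all its links hold a pair at the same time, and the pairs decohere while they wait for one another. Vasantam and Towsley [1] characterized the capacity region when pairs last one slot and showed that Max-Weight scheduling attains it. They left longer coherence times and networks open.

Their characterization averages a matching polytope over all $2^K$ link states, so it says little about which rates are actually feasible. For a classical switch the answer is simple: traffic can be stabilized if no port is overloaded [2]. We ask for a comparable answer for a quantum switch, and in particular for the coherence time that given traffic requires.

There is an obvious obstruction. The requests that need all links of a set $S$ cannot be served more often than those links hold pairs together. We show that, up to a polylogarithmic factor in coherence time or multiplexing and a factor $1-\varepsilon$ in rate, this is the only obstruction.

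*Related work:* Without decoherence, one inequality per link suffices for two-user requests [3]. Switches with one-slot decoherence and with none are compared in [4], and small topologies with geometric lifetimes are analyzed in [5]. Bhambay, Vasantam and Walton [6] characterize general switches through a Markov decision process with exponentially many states. For two-user requests, Srikant [7] gives a polynomial-time policy for a fraction of capacity that depends on memory availability. We know of no earlier explicit description for arbitrary multipartite traffic.

Our inequalities are the spread conditions from the theory of Kahn–Kalai thresholds. The spread lemma [8], [9] finds *one* member of a spread family inside a random set. A switch needs many disjoint members, each with a prescribed probability. Dividing the supply among simultaneous requests loses a factor equal to their number. Second-moment methods lose a factor polynomial in $k$ (see [10], and [11] for later work on containers), and the nibble theorem of [12] concerns fixed $k$.

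We borrow three further ideas: priority rules for a randomly connected server [13], sequential coupling with a product measure [14], and hypercontractivity for global functions [15], [16]. Lemmas 4 and 5 are variants of results in [16], proved here in the form we need. The new ingredient is a reservoir of pairs that is restored to an exact product distribution after every service.

*Our Contributions:*

- We describe the capacity region by explicit inequalities, up to the factors above, for arbitrary request sets and every coherence time.
- We deduce an approximate formula for the required coherence time, a link-by-link admission test, and an extension to centrally scheduled networks.
- We show that a factor of order $\log k$ is necessary.

Section II gives the model and Section III the notation and policy. Section IV states the results, Section V gives examples and the lower bound, and Section VI contains the proofs. Section VII concludes.

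## II. System Model

The switch has $K\ge2$ links, each with $L$ parallel modes. In every slot, each mode of link $j$ independently generates a Bell pair with probability $p_j>0$. A pair generated in slot $n$ can be used in slots $n,\dots,n+\tau-1$. The memory is initially empty and can hold all usable pairs. The model of [1] is the case $L=\tau=1$.

There are $M$ request types. Type $i$ needs a nonempty set $\mathcal L_i$ of at most $k\le K$ links. An attempt of type $i$ consumes one pair from each link of $\mathcal L_i$ and succeeds independently with probability $q_i>0$. A success removes a waiting type $i$ request, if there is one. Any number of attempts may be made in a slot.

Arrivals are i.i.d. over slots and independent of the links, with means $\lambda_i$ and finite second moments. Let $Q_i(n)$ be the length of queue $i$. The switch is *stable* if
$$\limsup_{N\to\infty}\frac1N\sum_{n\le N}\sum_i\mathbb E\,Q_i(n)<\infty .$$
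The *capacity region* $\Lambda(\tau,L)$ is the set of vectors $\boldsymbol\lambda$ for which some policy makes the switch stable.

## III. Notation and Preliminary Results

We write $a^S=\prod_{j\in S}a_j$. For a nonnegative vector $\mathbf r=(r_B)$ indexed by nonempty sets, put
$$r(S)=\sum_{B\supseteq S}r_B,\qquad r(j)=r(\{j\}),\qquad |\mathbf r|=\sum_Br_B .$$
Vectors indexed by types are read in the same way, with $B=\mathcal L_i$. Types with equal link sets can be merged, by assigning their attempts at random. The *load* of $S$ is
$$\rho(S)=\sum_{i:\,\mathcal L_i\supseteq S}\lambda_i/q_i .$$

**Definition 1 (Packing).** A packing of a supply $\mathbf N=(N_j)$ is a nonnegative integer vector $\mathbf z$ with $z(j)\le N_j$ for all $j$. A random supply *supports* $\mathbf r$ if it can be coupled with a packing $\mathbf z$ of it such that $\mathbb E\,\mathbf z\ge\mathbf r$.

**Definition 2 (Max-Weight with frames).** Divide time into frames whose length is the coherence time. In the last slot of a frame, let $N_j$ count the pairs generated on link $j$ during that frame. Make the attempts of a packing of $\mathbf N$ that maximizes $\sum_iq_iQ_iz_i$.

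Let $\pi_y$ be the law of a random subset of a finite set $V$ that contains each element independently with probability $y$.

**Lemma 1 (Spread lemma [9]).** There is an absolute constant $C_0\ge3$ with the following property. Put $c=C_0\ln(2k)$. Let $\mu$ be a probability measure on subsets of $V$ of size at most $k$, with $\mu(S)\le\zeta^{|S|}$ for all $S$. If $y=c\zeta\le1$, then $Y\sim\pi_y$ contains a member of the support of $\mu$ with probability at least $1/2$.

## IV. Main Results

**Definition 3.** Let $\Pi(\tau)$ be the set of $\boldsymbol\lambda\ge0$ such that, for every nonempty set $S$ of links,
$$\rho(S)\le\big(\tau^{|S|}-(\tau-1)^{|S|}\big)\prod_{j\in S}p_j. \tag{1}$$

The coefficient in (1) lies between $\tau^{|S|-1}$ and $|S|\tau^{|S|-1}$. In the model of [1], the condition is simply $\rho(S)\le p^S$.

**Theorem 1.** $\Lambda(\tau,1)\subseteq\Pi(\tau)$.

The proof is given in Section VI-A. For $0<\varepsilon\le1/2$ define
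$$\Gamma=\big\lceil C\varepsilon^{-3}\ln(2k)\ln^2(K/\varepsilon)\big\rceil,$$
where $C$ is a sufficiently large absolute constant.

**Theorem 2.** Let $T,L$ be positive integers with $TL\ge\Gamma$. If $\boldsymbol\lambda\in\Pi(\tau)$, then Max-Weight with frames stabilizes the rates $(1-\varepsilon)L\boldsymbol\lambda$ in the switch with coherence time $T\tau$ and $L$ modes. In particular,
$$\Lambda(\tau,1)\subseteq\Pi(\tau)\subseteq(1-\varepsilon)^{-1}\Lambda(\Gamma\tau,1).$$

The proof is given in Section VI-E, together with those of the following corollaries. Taking $T=1$ and $L=\Gamma$ covers the case where pairs still last only one slot.

**Corollary 1 (Required coherence time).** Suppose $\rho(j)\le(1-\varepsilon)p_j$ for every link, and let
$$\tau^*=\max\Big\{1,\ \max_{|S|\ge2}\big(\rho(S)/p^S\big)^{1/(|S|-1)}\Big\}.$$
The least $\tau$ with $\boldsymbol\lambda\in\Lambda(\tau,1)$ lies between $\tau^*/2$ and $3\Gamma\tau^*$.

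**Corollary 2 (Link-by-link test).** Suppose that for each link $j$, the traffic that uses $j$ lies in $\Lambda(\tau,1)$ when all other traffic is removed. Then $(1-\varepsilon)\boldsymbol\lambda\in\Lambda(\Gamma\tau,1)$.

**Corollary 3 (Networks).** Let the links be the edges of a centrally scheduled network. Each type may use any of a given family of routes, each with at most $k$ links and its own success probability. Assume that an attempt consumes all its pairs in one slot. Let $\Pi(\tau)$ now denote the rates that can be split among routes so that (1) holds. Then $\Lambda(\tau,1)\subseteq\Pi(\tau)$, and $(1-\varepsilon)L\,\Pi(\tau)\subseteq\Lambda(T\tau,L)$ whenever $TL\ge\Gamma$.

Theorem 2 follows from a statement about a single frame.

**Theorem 3 (Packing).** Let $a_j>0$, and let $\mathbf r$ be supported on sets of at most $k$ links, with
$$r(S)\le|S|\,a^S\quad\text{for all nonempty }S.$$
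Let $b\ge G\ge\Gamma$ be integers, and let $N_j\sim\mathrm{Bin}(b,p_j)$ be independent, with $bp_j=Ga_j$. Then $\mathbf N$ supports $(1-\varepsilon)G\mathbf r$.

The proof is given in Sections VI-B to VI-D.

## V. Examples

*Clusters.* Divide the links into clusters of size $g$, all with $p_j=p$. Let each request use a uniformly random $k$-subset of one cluster, where $k\ge2$, and let every link have load $p/2$. For an $s$-set inside a cluster, with $s\le k$,
$$\frac{\rho(S)}{p^s}=\frac12\prod_{i=1}^{s-1}\frac{k-i}{(g-i)p}.$$
Hence $\tau^*$ is of order $\max\{1,k/(gp)\}$. This is the time a cluster takes to generate $k$ pairs, however many of its $\binom gk$ queues compete for them.

*A logarithmic factor is necessary.* Take $k$ groups of two links each, with $p_j=1/(2\tau)$ and $q_i=1$. Each of the $2^k$ types uses one link from every group and has rate $2^{-k}/\tau$. An $s$-set with nonzero load has $\rho(S)=2^{-s}/\tau=\tau^{s-1}p^S$, so $\boldsymbol\lambda\in\Pi(\tau)$.

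Suppose $\beta L\boldsymbol\lambda\in\Lambda(T\tau,L)$, and put $G=TL$. The attempts made in $T\tau$ consecutive slots use pairs from at most $2T\tau$ slots. In that time each group generates $\mathrm{Bin}(4G\tau,1/(2\tau))$ pairs. This count has mean $2G$ and is zero with probability at least $16^{-G}$.

The expected number of attempts is therefore at most $2G(1-16^{-G})^{k-1}$, while $\beta G$ requests arrive on average. So
$$\beta\le2\exp\big(-(k-1)16^{-G}\big).$$
Any fixed fraction $\beta>0$ thus requires $TL\ge\frac14\log_2k-O(1)$. Here $K=2k$.

## VI. Proofs

### A. Proof of Theorem 1

Fix $S$ and let $s=|S|$. An attempt that uses all of $S$ consumes a tuple of pairs, one per link of $S$, whose generation times differ by less than $\tau$. Different attempts consume different tuples. The expected number of such tuples whose latest pair is generated in a given slot is at most $(\tau^s-(\tau-1)^s)p^S$.

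Stability gives a sequence of times $N$ along which $\sum_i\mathbb E\,Q_i(N)/N\to0$. Along it, the expected number of type $i$ attempts is at least $(\lambda_i/q_i-o(1))N$. This proves (1). ∎

### B. Removing One Request and Restoring the Supply

In this subsection $y=c\zeta\le1/2$ and $Y\sim\pi_y$.

**Lemma 2.** Let $\mu$ be supported on nonempty sets of size at most $k$. Suppose $4|\mu|\le1$ and $4\mu(S)\le\zeta^{|S|}$ for all nonempty $S$. There is a randomized rule that selects a possibly empty set $B\subseteq Y$ such that:

1. each nonempty $B$ is selected with probability $\mu_B$;
2. for every $B$, including $\emptyset$, the conditional probability $s_B(Y)$ of selecting $B$ is nonincreasing on $\{Y\supseteq B\}$.

*Proof.* Let $\mathcal F$ be a nonempty part of the support, with total weight $\mu[\mathcal F]$. Put $\beta=4\mu[\mathcal F]$ and $t=\lceil1/\beta\rceil\le2/\beta$. On $t$ disjoint copies of $\mathcal F$, the weights $4\mu/(t\beta)$ satisfy the hypothesis of Lemma 1. A union bound gives
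$$\mathbb P(Y\text{ contains a member of }\mathcal F)\ge\frac1{2t}\ge\mu[\mathcal F].\tag2$$

A *list rule* has an ordered list of some of the sets. It selects the first one contained in $Y$, or $\emptyset$ if there is none. Every list rule has property 2.

Given real weights $w_B$, list the sets of positive weight in decreasing order. Apply (2) to each family $\{B:w_B>v\}$ and integrate over $v>0$. The expected selected weight is then at least $\sum_Bw_B\mu_B$. By separation, $\mu$ is a convex combination of the selection probabilities of list rules. Use that mixture. ∎

**Lemma 3.** Suppose in addition that $\mu(S)\le\zeta^{|S|}/n$ for all nonempty $S$. Let $X=Y\setminus B$ and $\alpha=5/(nc)$. There are numbers $\delta_u=\delta_u(X)\in[0,y]$ such that:

1. if $\Phi$ contains each $u$ independently with probability $\delta_u$, using fresh coins, then $X\cup\Phi\sim\pi_y$;
2. $\mathbb E\,\delta_u\le\mu(u)/(1-y)$;
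3. $\mathbb E[\delta_u\mid S\subseteq Y]\le2^{|S|}\alpha y$ for every $S$.

*Proof.* The density of $X$ with respect to $\pi_y$ at a set $x$ is
$$\sum_{B:\,B\cap x=\emptyset}\Big(\frac y{1-y}\Big)^{|B|}s_B(x\cup B),$$
which is nonincreasing in $x$. Hence
$$\mathbb P(u\in X\mid X\setminus\{u\})\le y.\tag3$$
Order $V$, and let $X_{<u}$ be the part of $X$ before $u$. Set
$$\theta_u=\mathbb P(u\in X\mid X_{<u})\le y,\qquad \delta_u=\frac{y-\theta_u}{1-\theta_u}.$$

Given $X_{<u}$, the earlier coins carry no further information about $X$. So, given $X_{<u}$ and $\Phi_{<u}$, the element $u$ lies in $X\cup\Phi$ with probability $\theta_u+(1-\theta_u)\delta_u=y$. This proves 1. Property 2 follows from $\mathbb E(y-\theta_u)=\mathbb P(u\in B)=\mu(u)$.

For 3, define
$$\Delta(S)=\mathbb P(S\subseteq Y,\ S\cap B\neq\emptyset)=y^{|S|}-\mathbb P(S\subseteq X).$$
By monotonicity of $s_B$, the probability that a given set $B$ is selected and $S\subseteq Y$ is at most $\mu_By^{|S\setminus B|}$. Therefore
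$$\Delta(S)\le\sum_{\emptyset\ne J\subseteq S}\mu(J)\,y^{|S|-|J|}\le\frac{(2y)^{|S|}}{nc}.\tag4$$

Let $S'$ be the part of $S$ before $u$. Using (3) for the elements of $S\setminus S'$,
$$\begin{aligned}\mathbb E[\delta_u1_{S\subseteq X}]&\le2y^{|S\setminus S'|}\,\mathbb E[(y-\theta_u)1_{S'\subseteq X}]\\&=2y^{|S\setminus S'|}\big(y\,\mathbb P(S'\subseteq X)-\mathbb P(S'\cup\{u\}\subseteq X)\big)\\&\le2y^{|S\setminus S'|}\Delta(S'\cup\{u\}).\end{aligned}$$
Also $\mathbb E[\delta_u1_{S\subseteq Y}]\le y\Delta(S)+\mathbb E[\delta_u1_{S\subseteq X}]$. By (4), this is at most $5y(2y)^{|S|}/(nc)$. ∎

### C. Concentration under Subsampling

Let $\xi_u$ be independent centered Bernoulli$(y)$ variables, with $y\le1/2$. For a multilinear polynomial $g=\sum_Jg_J\xi^J$, write
$$|g|^2=\sum_Jy^{|J|}g_J^2,\qquad\partial_Sg=\sum_{J\supseteq S}g_J\xi^{J\setminus S}.$$
Let $g^{=d}$ be its part of degree $d$.

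**Lemma 4.** Let $g$ be homogeneous of degree $d$, and let $\nu\ge2$. Then
$$\|g\|_\nu\le2^d\max_Sm_S,\qquad m_S=(2\nu)^{|S|}(3\nu)^{(d-|S|)/2}|\partial_Sg|.$$

*Proof.* For Euclidean vectors $v,w$, Taylor's formula gives
$$\mathbb E\|v+\xi w\|^\nu\le\|v\|^\nu+\tfrac12\nu^2y\|w\|^2(\|v\|+\|w\|)^{\nu-2}.$$
Considering separately the cases $\nu\|w\|\le\|v\|$ and $\nu\|w\|>\|v\|$, we get
$$\mathbb E\|v+\xi w\|^\nu\le(\|v\|^2+3\nu y\|w\|^2)^{\nu/2}+y(2\nu\|w\|)^\nu.$$

Now induct on the number of variables, allowing vector coefficients. Write $g=v+\xi w$, and apply the induction hypothesis to $(v,\sqrt{3\nu y}\,w)$ and to $w$. This gives
$$\mathbb E\|g\|^\nu\le\sum_Sy^{|S|}(2\nu)^{\nu|S|}\Big(\sum_{J\cap S=\emptyset}(3\nu y)^{|J|}\|g_{S\cup J}\|^2\Big)^{\nu/2}.$$
For homogeneous $g$, the right side is $\sum_Sy^{|S|}m_S^\nu$. Finally, $\sum_Sy^{|S|}m_S^2=(1+4\nu/3)^dm_\emptyset^2$ and $(1+4\nu/3)^{1/\nu}\le2$. ∎

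An *array* $\omega$ has one row for each $u\in V$ and $m$ cells in each row. Each cell is full independently with probability $y$. To *sample* it, choose one cell uniformly and independently in each row, and let $Y$ be the set of rows whose chosen cell is full. Thus $Y\sim\pi_y$.

**Lemma 5.** Let $h$ take values in $[0,1]$, with $\mathbb E[h(Y)\mid S\subseteq Y]\le2^{|S|}\alpha$ for all $S$. Suppose
$$\ell=\ln(1/\alpha)\ge2,\qquad\nu\ge2,\qquad0<\eta\le1,\qquad m\ge2\cdot10^4\,\nu\ell/\eta^2.$$
Then $H(\omega)=\mathbb E[h(Y)\mid\omega]$ satisfies
$$\mathbb P(H>\mathbb Eh+4\eta\alpha)\le2^{-\nu}.$$
The same bound holds conditionally on any one given cell being full.

*Proof.* Call a function $f$ *regular* if $\|\partial_Sf\|_\infty\le4^{|S|}$ and $\mathbb E|\partial_Sf|\le4^{|S|}\alpha$ for all $S$. The derivative $\partial_Sh$ is a signed sum of the $2^{|S|}$ restrictions of $h$ obtained by fixing $Y\cap S$. Each restriction has mean at most $2^{|S|}\alpha$, so $h$ is regular. If $f$ is regular, so is $4^{-|S|}\partial_Sf$.

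We first show, by induction on $d$, that every regular $f$ satisfies
$$|f^{=d}|\le\alpha(20\sqrt\ell)^d.\tag5$$
The case $d=0$ is clear. For $d\ge1$, let $g=f^{=d}$. Hölder's inequality and Lemma 4, both with exponent $\ell$, give
$$|g|^2\le2^d\,\mathbb E[gf]\le2^de\alpha\|g\|_\ell\le e4^d\alpha\max_Sm_S.$$
If the maximum is at $S=\emptyset$, then $|g|\le e4^d(3\ell)^{d/2}\alpha$, which implies (5). Otherwise put $s=|S|\ge1$. Since $\partial_Sg=(\partial_Sf)^{=d-s}$, induction gives
$$m_S\le\alpha\ell^d8^s(20\sqrt3)^{d-s}\le\alpha(35\ell)^d.$$
Then $|g|^2\le e\alpha^2(140\ell)^d$, which again implies (5).

Next let $F=\mathbb E[f(Y)\mid\omega]$. This polynomial is obtained from $f$ by replacing $\xi_u$ with the average of the centered cell variables in row $u$. For $s$ cells in distinct rows forming a set $S$, the corresponding derivative of $F^{=d}$ has $|\cdot|$-norm
$$m^{-s}m^{-(d-s)/2}|\partial_Sf^{=d}|.$$
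Derivatives in two cells of one row vanish. Lemma 4 and (5) yield
$$\|F^{=d}\|_\nu\le2^d\alpha\max\big\{8\nu/m,\ 20\sqrt{3\nu\ell/m}\big\}^d\le\alpha(\eta/2)^d.$$
Summing over $d\ge1$ gives $\|F-\mathbb Ef\|_\nu\le\eta\alpha$. Markov's inequality with $f=h$ proves the first claim.

Fixing a cell in row $u$ to be full turns $H$ into its average over that cell plus $\frac{1-y}m\mathbb E[\partial_uh(Y)\mid\omega]$. Since $\partial_uh/4$ is regular, the added term has $\nu$-norm at most $8\alpha/m\le\eta\alpha$. The conditional $\nu$-norm of $H-\mathbb Eh$ is thus at most $2\eta\alpha$, which proves the second claim. ∎

### D. Proof of Theorem 3

Put $\eta=\varepsilon/150$, and replace $\mathbf r$ by $(1-\varepsilon/2)\mathbf r$. It suffices to support $(1-\eta)G\mathbf r$.

Call link $j$ *light* if $a_j\le1$. Write $\mathbf r=\mathbf r'+\mathbf r''$, where $\mathbf r'$ consists of the sets that contain a light link. Then $|\mathbf r'|\le K$. Set
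$$n=16K,\qquad R=nG,\qquad\alpha=\frac5{nc},\qquad\ell=\ln(1/\alpha),$$
$$\nu=\lceil\log_2(96cKR^2)\rceil,\qquad m=\lceil2\cdot10^4\nu\ell/\eta^2\rceil.$$
Here $2\le\ell=O(\log K)$ and $\nu=O(\log(KG))$. So, for $C$ large enough, $b\ge G\ge\Gamma$ implies
$$G\ge\frac{6cm}\eta,\qquad G\ge\Big(\frac{24c}\eta\Big)^2,\qquad ke^{-\eta^2G/8}\le\eta,\qquad K^2be^{-2\eta^2b}\le\frac18.\tag6$$

We first work with Poisson supplies. We then pass to the binomial supply and recover the small losses made on the way.

**Step 1: Cloning the links.** Choose $\zeta\le\min_ja_j$ so small that $y=c\zeta\le\eta$. Replace link $j$ by a set $V_j$ of $\lceil2a_j/\zeta\rceil$ clones, and let $V$ be their disjoint union. Then $y_j:=y|V_j|\le3ca_j$.

Spread the weight $r'_B/n$ uniformly over all choices of one clone for each link of $B$. The resulting vector $\mu$ has $4|\mu|\le1$. Since $r'(S)\le(2a)^S$, it also has $\mu(S)\le\zeta^{|S|}/n$. Lemmas 2 and 3 therefore apply.

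**Step 2: The reservoir.** Start with an array $\omega_0$ on $V$, and repeat the following for $t=1,\dots,R$:

1. Sample $Y$ from the array.
2. Select $B$ by Lemma 2, output it, and empty its chosen cells.
3. Toss the coins of Lemma 3, and fill the chosen cells in the rows of $\Phi$.

The sample $Y$ is independent of the unchosen cells, and it is replaced by $X\cup\Phi\sim\pi_y$. So every $\omega_t$ has the same law as $\omega_0$. The expected total output, projected to links, is exactly $G\mathbf r'$.

Give each link an independent unit-rate Poisson process on $[0,\infty)$, whose points represent pairs. To toss a coin of probability $\delta$ for a row in $V_j$, read the next unread interval of length $-\ln(1-\delta)\le\delta/(1-y)$ in the process of link $j$. The coin succeeds if the interval contains a point, and a newly filled cell holds that point. Generate $\omega_0$ in the same way.

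The outputs then consume distinct points. It remains to bound how far we read.

**Step 3: The length read.** Let $D_j^t=\sum_{u\in V_j}\delta_u\in[0,y_j]$ be the total coin probability for link $j$ at step $t$. Apply Lemma 5 to $h(Y)=\mathbb E[D_j^t\mid Y]/y_j$, whose hypothesis is property 3 of Lemma 3. We have
$$\mathbb ED_j^t\le\frac{r'(j)}{n(1-y)}\le\frac{r'(j)+2\eta a_j}n,\qquad4\eta\alpha y_j\le\frac{60\eta a_j}n.$$
Put $d_j=(r'(j)+62\eta a_j)/n$. Call $\omega_t$ *bad* if $\mathbb E[D_j^{t+1}\mid\omega_t]>d_j$ for some $j$. This has probability at most $K2^{-\nu}$, also conditionally on any given cell being full.

Define
$$Z_t^j=\exp\Big(\frac\eta{y_j}\sum_{s\le t}D_j^s-(e^\eta-1)\frac{td_j}{y_j}\Big).$$
Let $\sigma$ be the first $t<R$ at which $\omega_t$ is bad or some $Z_t^j\ge2^\nu$. Set $\sigma=R$ if there is no such $t$. Since $e^{\eta x}\le1+(e^\eta-1)x$ on $[0,1]$, each $Z^j$ stopped at $\sigma$ is a supermartingale.

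Keep only the outputs of steps $1,\dots,\sigma$. If $\sigma\ge1$, then $Z^j_{\sigma-1}<2^\nu$. In all cases, the length read on link $j$ by step $\sigma$ is at most
$$\frac{(1+\eta)Rd_j+(m+1+\nu/\eta)y_j}{1-y}\le Gr'(j)+70\eta Ga_j,\tag7$$
by (6). The kept outputs are therefore a packing of independent Poisson supplies whose means are the right side of (7).

**Step 4: The loss from stopping.** Let $\mathbf e\le G\mathbf r'$ be the mean of the discarded outputs. We need to bound $e(j)$ relative to $a_j$, even when $a_j$ is tiny.

Let $f_j(t)$ count the full cells in the rows $V_j$ of $\omega_t$, and put
$$U_t=f_j(t)+(R-t)y_j.$$
An output after time $t$ that uses link $j$ consumes a cell that is full at time $t$ or is filled later. Hence $e(j)\le\mathbb E[U_\sigma1_{\sigma<R}]$.

Condition on the past and on the set $X$ of step $t+1$. This determines every $Z_{t+1}^{j'}$, while the conditional mean of $U_{t+1}$ is at most $U_t$. Thus $Z^{j'}U$ stopped at $\sigma$ is a supermartingale, and
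$$\mathbb E\big[U_\sigma1\{Z_\sigma^{j'}\ge2^\nu\}\big]\le2^{-\nu}(m+R)y_j.$$
The two bounds on bad arrays give, for each $t<R$,
$$\mathbb E[U_t1\{\omega_t\text{ is bad}\}]\le K2^{-\nu}(m+R)y_j.$$
Sum over $j'$ and $t$. Since $m\le R$, our choice of $\nu$ gives
$$e(j)\le(R+1)K2^{-\nu}(m+R)y_j\le a_j/8.$$
Likewise $|\mathbf e|\le R\,\mathbb P(\sigma<R)\le R(R+1)K2^{-\nu}\le1/8$.

**Step 5: Sets with no light link.** Use separate Poisson supplies with means $Gr''(j)+\eta Ga_j$. Independently propose $\mathrm{Poi}(Gr''_B)$ copies of each $B$. Drop every proposal that uses a link whose supply is exceeded.

For independent Poisson variables with means $v\le w$, the first is at least the second with probability at most $e^{-(\sqrt w-\sqrt v)^2}$. Given one proposal, the others keep their Poisson law. So it is dropped because of link $j$ with probability at most $e^{-\eta^2Ga_j/8}$. As $a_j>1$ on all its links, (6) shows that it survives with probability at least $1-\eta$.

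**Step 6: Passing to the binomial supply.** The Poisson means in Steps 3 and 5 add up to at most
$$(1-\varepsilon/2+71\eta)Ga_j\le(1-3\eta)bp_j.$$
Increase them to the latter value. The Poisson supply of link $j$ can then be realized as the number of successes in the first $I_j$ of a sequence of Bernoulli$(p_j)$ trials, where the $I_j\sim\mathrm{Poi}((1-3\eta)b)$ are independent.

Identify the first $b_1=b-\lfloor\eta b\rfloor$ trials with real ones, and reserve the other $\lfloor\eta b\rfloor$ real trials for Step 7. Discard the whole packing on the event $\mathcal E$ that some $I_j>b_1$.

Chernoff's bound gives $\mathbb P(I_j\ge b_1)\le e^{-2\eta^2b}$. The expected loss through link $j$ is at most
$$p_j\,\mathbb E[I_j1_{\mathcal E}]\le Ga_jKe^{-2\eta^2b}\le a_j/8.$$
By (6), the total expected loss is also at most $1/8$.

**Step 7: Recovering the losses.** Let $\mathbf r^*\le G\mathbf r$ be the sum of the mean losses in Steps 4 and 6. Then $4|\mathbf r^*|\le1$ and $4r^*(j)\le a_j$. For $|S|\ge2$ we have $r^*(S)\le G|S|a^S$. So
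$$4r^*(S)\le(4\sqrt G\,a)^S\quad\text{for all nonempty }S.$$

Clone link $j$ afresh into $\lceil4\sqrt Ga_j/\zeta\rceil$ elements and apply Lemma 2. This selects one set with selection probabilities $\mathbf r^*$, and it needs only one pair on each link having a clone in $Y$. By (6), link $j$ has such a clone with probability at most
$$1-e^{-12c\sqrt Ga_j}\le1-(1-p_j)^{\lfloor\eta b\rfloor}.$$
The reserved trials therefore support $\mathbf r^*$.

Altogether we have supported $G\mathbf r'+(1-\eta)G\mathbf r''$. ∎

### E. Proof of Theorem 2 and the Corollaries

Put $G=TL$, $b=G\tau$, $a_j=\tau p_j$ and $r_i=\tau\lambda_i/q_i$. By (1), $r(S)\le|S|a^S$. The supply in one frame is $\mathrm{Bin}(b,p_j)$. Theorem 3, applied with $\varepsilon/2$ after enlarging $C$, shows that it supports $(1-\varepsilon/2)G\mathbf r$.

Let $\mathbf Q$ and $\mathbf Q'$ be the queues at consecutive decision times. The supply is independent of $\mathbf Q$, so the Max-Weight packing satisfies
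$$\mathbb E\Big[\sum_iq_iQ_iz_i\,\Big|\,\mathbf Q\Big]\ge(1-\varepsilon/2)G\sum_iq_ir_iQ_i.$$
The mean number of type $i$ arrivals in a frame is $(1-\varepsilon)Gq_ir_i$. Services are bounded and arrivals have finite second moments. Hence, for some finite $A$,
$$\mathbb E\Big[\sum_i(Q_i'^2-Q_i^2)\,\Big|\,\mathbf Q\Big]\le A-\varepsilon G\sum_iq_ir_iQ_i.$$
Summing over frames bounds the time-average length of every queue with $\lambda_i>0$. The other queues receive no arrivals. This proves Theorem 2.

For Corollary 1, Theorem 1 and $s^{1/(s-1)}\le2$ give the lower bound. For the upper bound, $\boldsymbol\lambda/(1-\varepsilon)$ lies in $\Pi(\tau_0)$ with $\tau_0=\lceil2\tau^*\rceil\le3\tau^*$. Apply Theorem 2.

For Corollary 2, inequality (1) for $S$ involves only the traffic through any chosen $j\in S$. Theorem 1 applied to that traffic gives (1), and Theorem 2 applies.

For Corollary 3, the proof of Theorem 1 bounds the expected attempt rates on routes. A limit point of these rates gives the required split. Conversely, assign arrivals to routes at random according to the split, and apply Theorem 2 to the route queues. ∎

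## VII. Conclusions

Up to a polylogarithmic factor in coherence time or multiplexing and a factor $1-\varepsilon$ in rate, the capacity of a multipartite quantum switch is determined by how often each set of links holds pairs together.

Two questions remain. First, for fixed $\varepsilon$ the required factor lies between $\log k$ and $\log k\log^2K$ in order. We do not know whether the dependence on $K$ can be removed, and we have not optimized the constants. Second, the results concern capacity and not computation. There can be exponentially many inequalities in (1), and Max-Weight solves a set packing problem in every frame. It would be useful to attain the same region with a low-complexity policy.
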